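# Refit Language Modeling: Causal Attention at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present Refit, a streaming key-value cache that keeps a subset of the keys and rewrites their values. For a bounded sequence of length $n$, it approximates every causal attention output to Euclidean error $O(\sqrt{\log n}/s)$, using $O(s)$ cache entries and $O(s^2\log^2 n)$ vector operations for compression. The error bound does not depend on the dimension $d$. It improves the $\log^{3/2}(n)/s$ guarantee of Thinformer Express, which also carries a factor $\sqrt d$. A linear variant has maximum-norm error $O(\log(dn)/s)$. For $d\ge\log n$ and $\log n\le s\le n^{1-\Omega(1)}$, we prove that the Euclidean rate is optimal among all caches built on $s$ input keys, however their values and weights are chosen.

## 1 Introduction

Exact causal attention [24] stores all $n$ key-value pairs and reads them for each new token. Thinning methods [3, 12, 16] replace this cache by a small weighted subset. Thinformer Express, due to Gong, Carrell, Dwivedi, and Mackey [12], maintains $O(s)$ pairs with $O(s^2\log^2 n)$ vector operations and has error $O(\sqrt d\log^{3/2}(n)/s)$ on bounded inputs. Other recent work determines the space complexity of streaming attention up to subpolynomial factors [6] and sharpens offline coreset bounds [8, 18]. These results leave open which factors of $d$ and $\log n$ a streaming cache must pay.

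**Our contributions.** We show that, in the Euclidean norm, only a single $\sqrt{\log n}$ is needed.

1. *An optimal causal guarantee.* Refit has error $O(\sqrt{\log n}/s)$ with $O(s)$ entries and $O(s^2\log^2 n)$ compression overhead (Thms. 1 and 4).
2. *Streaming thinning without logarithms.* For any bounded kernel and vector-valued data, Refit has Gaussian tails at scale $1/s$, down to inverse-polynomial failure probabilities (Thm. 2).
3. *No $\sqrt d$ in the maximum norm.* With the norm, prefactor, and asymptotic memory and runtime of [12], Linear-Refit has error $O(\log(dn)/s)$ (Thms. 3 and 4).
4. *A matching lower bound.* The $\sqrt{\log n}$ cannot be removed by any choice of retained keys, values, and signed weights (Thm. 5).

**Paper organization.** Sec. 2 reduces attention to a thinning problem with vector payloads. Sec. 3 gives the algorithms and guarantees and compares them with earlier work. Sec. 4 discusses limitations. All proofs are in the appendices.

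**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|=\|\cdot\|_2$. The symbols $C,c>0$ denote absolute constants that may change between occurrences. Throughout, $\delta\in(0,\frac12]$ and $s\ge4$ is a power of two. We count real numbers stored and real operations performed. Compression time excludes the $O(d)$ cost of reading each token. As in [12], the input stream is fixed independently of the algorithm's randomness.

## 2 Background on Attention and Thinning

### 2.1 Attention with causal masking

For queries, keys, and values $(q_i,k_i,v_i)_{i\ge1}$ in $\mathbb R^d$, the $n$-th output is

$$o_n=\frac{\sum_{i\le n}e^{\langle q_n,k_i\rangle/\sqrt d}\,v_i}{\sum_{i\le n}e^{\langle q_n,k_i\rangle/\sqrt d}}.$$

For $p\in\{2,\infty\}$, define

$$\alpha(x)=e^{\|x\|^2/(2\sqrt d)},\qquad \gamma_n=\frac{\alpha(q_n)\max_{i\le n}\alpha(k_i)}{\frac1n\sum_{i\le n}e^{\langle q_n,k_i\rangle/\sqrt d}}\ge1,\qquad V_{n,p}=\max_{i\le n}\|v_i\|_p .$$

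The prefactor $\rho_n$ of [12, Thm. 3] equals $\gamma_nV_{n,\infty}$. That theorem shows that, with probability at least $1-\delta$, Thinformer Express satisfies, for all $n>4s$,

$$\|\hat o_n-o_n\|_\infty\le C\gamma_nV_{n,\infty}\frac{\sqrt{d\,\log(dn/\delta)\,\log(s)\,\log(s\log(n/s)/\delta)}}{s}.\tag{1}$$

We keep the form of its estimator but allow the stored values to change.

**Definition 1 (Keyed cache).** A *keyed cache of size $s$* chooses at time $n$ a set $S$ of at most $s$ of the keys $k_1,\dots,k_n$, together with arbitrary $u_k\in\mathbb R^d$ and $w_k\in\mathbb R$. The choice may be random but may not depend on $q_n,q_{n+1},\dots$. The output is

$$\hat o_n=\Pi\left(\frac{\sum_{k\in S}e^{\langle q_n,k\rangle/\sqrt d}\,u_k}{\sum_{k\in S}e^{\langle q_n,k\rangle/\sqrt d}\,w_k}\right),$$

or $v_n$ if the denominator is zero. When error is measured in $\ell_p$, the map $\Pi$ is either the identity or the Euclidean projection onto the $\ell_p$ ball of radius $V_{n,p}$.

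Thinformer Express, BalanceKV [16], and our algorithms are all keyed caches.

### 2.2 Thinning with vector payloads

Let $\kappa$ be a kernel with $\kappa(x,x)\le1$ that can be evaluated in $O(d)$ time. Write $\|\cdot\|_\kappa$ for its RKHS norm and $\phi_x=\kappa(x,\cdot)$. An *item* $(x,y)$ consists of a point $x\in\mathbb R^d$ and a *payload* $y\in\mathbb R^d$. For a list $\mathcal S$ of items, set

$$\mathcal S(f)=\sum_{(x,y)\in\mathcal S}f(x)\,y,\qquad \operatorname{mass}(\mathcal S)=\sum_{(x,y)\in\mathcal S}\|y\|.$$

Given a stream $\mathcal X_n=(x_t,y_t)_{t\le n}$, let $Y_n=\max_{t\le n}\|y_t\|$. We want a short list $\mathcal C_n$ such that $\mathcal C_n(f)\approx\mathcal X_n(f)$ for each fixed $f$ with $\|f\|_\kappa\le1$.

Attention reduces to this problem through the Gaussian kernel, as in [25]:

$$e^{\langle q,k\rangle/\sqrt d}=\alpha(q)\,\alpha(k)\,\kappa(q,k),\qquad \kappa(q,k)=e^{-\|q-k\|^2/(2\sqrt d)}.\tag{2}$$

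The $\sqrt d$ in (1) arises because key-value pairs are balanced in a single product kernel. Keeping the values outside the kernel, as payloads, avoids this factor.

## 3 Refit Language Modeling

### 3.1 Refit

Refit combines two routines. The first takes quadratic time and has Gaussian tails. It adds a fraction of the current error to each payload and then keeps the item with probability proportional to the resulting norm.

> **Algorithm 1: Feedback$(\tau,\eta)$** on items $(x_t,y_t)_{t=1}^k$
>
> For $t=1,\dots,k$:
> 1. Set $g_t=\eta\sum_{r<t}\kappa(x_r,x_t)(y_r-u_r)$ and $\tilde y_t=y_t+g_t$.
> 2. With probability $p_t=\min(1,\|\tilde y_t\|/\tau)$, set $u_t=\tilde y_t/p_t$. Otherwise set $u_t=0$.
>
> Return the items $(x_t,u_t)$ with $u_t\ne0$.

The feedback term follows the self-balancing walk [2] and kernel halving [10], and step 2 is threshold sampling [9]. Feedback with unbiased rounding has also been analyzed for quantizing and pruning network weights [5, 26]. Here the payloads are vectors that are thinned repeatedly, so we must also control the growth of their mass.

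The second routine compresses a long block to $2m$ items in $O(dm^2\log 2m)$ time. We treat time as continuous, writing $(x(\omega),y(\omega))=(x_t,y_t)$ for $\omega\in(t-1,t]$. A *block* is a union of $m=2^J$ consecutive intervals $I_1,\dots,I_m$ of common length $h>0$, called *strata*.

> **Algorithm 2: Multilevel** on a block (all draws are independent)
>
> 1. For $a\in[m]$, draw $\omega_a$ uniformly from $I_a$ and set the *landmark* $z_a=x(\omega_a)$.
> 2. For $j=0,\dots,J$, cut the block into cells of length $w_j=h2^j/m$. Let $\Omega_j$ contain one uniform point from each cell, and write $\mu_j[G]=w_j\sum_{\omega\in\Omega_j}G(\omega)$.
> 3. For $j=0,\dots,J$, draw a uniform *shift* $\sigma_j\in\{0,\dots,2^j-1\}$ and set
> $$\beta_j(a)=a-(2^j-1)-\big((a+\sigma_j)\bmod 2^j\big).$$
> 4. For $\omega\in I_a$ and $i=a-1,\dots,1$, define
> $$\pi_i(\omega)=\kappa(z_i,x(\omega))-\sum_{i<l<a}\kappa(z_i,z_l)\,\pi_l(\omega).$$
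> For $i\in[m]$, let $G_{j,i}(\omega)=\pi_i(\omega)y(\omega)$ if $\beta_j(a)\le i<a$, and $0$ otherwise.
> 5. Return $(x(\omega),h\,y(\omega))$ for $\omega\in\Omega_J$ and $(z_i,u_i)$ for $i\in[m]$, where
> $$u_i=\sum_{j=1}^J(\mu_{j-1}-\mu_j)[G_{j,i}].$$

This is a multilevel Monte Carlo estimate [11, 14] with kernel control variates [17, 19]. At level $j$, the control variate is a least-mean-squares predictor [4] trained on about $2^j$ recent landmarks. Bounding each level separately would cost a factor $\log m$ in variance, as happens in Express. With random shifts, different levels use disjoint stretches of each predictor's training run, so one loss bound per predictor covers all levels. App. C gives a one-pass implementation.

To summarize a block before it ends, we use **Dyadic$(m,h)$**. It runs an independent copy of Multilevel on every dyadic sub-block of $1,2,4,\dots,m$ strata and keeps the outputs for the maximal completed sub-blocks. These sub-blocks partition the completed strata, and there are at most $\log_2m$ of them before the block ends.

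Refit passes the block summaries through a short tower of Feedback calls. It takes its geometrically growing epochs from Express, and its shrinking buffers from the KLL sketch [15] and Compress [23].

> **Algorithm 3: Refit$(s,\delta)$**
>
> Store the first $s$ items in a list $E$. Let $Y$ denote the largest input payload norm read so far. Process each *epoch* $(N,2N]$, for $N=s,2s,4s,\dots$, as follows.
>
> 1. Let $b=2^D$ be the least power of two with $b^2\ge2\log(N/\delta)$. Halt if $b>s$. Set $m=s/b$ and $h=N/(sb)$. Create empty buffers $0,\dots,D$ with budgets $K_i=2^{i+1}s$. For $i\ge1$, set
> $$\mathrm{cap}_i=\frac{i^6s}{2^i},\qquad \tau_i=\frac{28N}{2^is},\qquad \eta_i=\frac1{(32i^2)^2}.$$
> 2. Split the epoch into $b^2$ blocks and run Dyadic$(m,h)$ on each in turn. When a block ends, move its $2m$ output items, one at a time, into buffer $D$.
> 3. Whenever a buffer $i\ge1$ holds $\mathrm{cap}_i$ items, empty it into Feedback$(\tau_iY,\eta_i)$. Insert the outputs, one at a time, into buffer $i-1$.
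> 4. At the end of the epoch, apply Feedback$(\tau_0Y,\eta_0)$ to the union of $E$ and all buffers. Keep only the output, as the new $E$. Here $\tau_0=60N/s$, and $\eta_0$ is an absolute constant fixed in App. E.
> 5. Halt if a buffer $i$ would receive more than $K_i$ items in the epoch, or if the new $E$ has more than $s$ items.
>
> The cache $\mathcal C_n$ is the union of $E$, the buffers, and the outputs kept by the current Dyadic object. Halting empties the cache permanently. A Feedback call with $Y=0$ returns nothing.

We begin with the resource bounds, which hold on every run and are proved in App. D.

**Theorem 1 (Refit memory and runtime).** *Refit has $O(s)$ cache entries and uses $O(ds)$ space. Its compression time for $n\ge s$ updates is*

$$O\Big(ds^2\log(2n/s)\,\big[\log s+(\log\log(n/\delta))^7\big]\Big).$$

This is always $O(ds^2\log^2(n/\delta))$. When $\log s\ge(\log\log(n/\delta))^7$, it matches the finer bound $O(ds^2\log(s)\log(n/s))$ of [12, Cor. 2]. The accuracy bound is proved in App. E.

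**Theorem 2 (Quality of Refit).** *Let $s\ge C\log(1/\delta)$. For every stream, there is an event $\mathcal E$ of probability at least $1-\delta/4$ with the following property. If $2\log(n/\delta)\le s^2$, $\|f\|_\kappa\le1$, and $1\le L\le4\log(n/\delta)$, then*

$$\mathbb P\left(\mathcal E\cap\Big\{\tfrac1n\|\mathcal X_n(f)-\mathcal C_n(f)\|>CY_n\tfrac{\sqrt L}{s}\Big\}\right)\le e^{-L}.$$

The corresponding scale for KH-Express [12, Cor. 2], with all payloads equal to $1$, is larger by a factor $\sqrt{\log(s)\log(s\log(n/s)/\delta)}$.

Multilevel is linear in the payloads, so a cache built from it alone can be analyzed one coordinate at a time.

> **Algorithm 4: Linear-Refit$(s)$**
>
> For each *horizon* $H=2s,4s,\dots$, let $h=H/s$ and run Dyadic$(s,h)$ on $(h,h+H]$. Create this object when time passes $h$ and delete it after time $H$.
>
> For $n\le s$, set $\mathcal C_n=\mathcal X_n$. For $n\in(H/2,H]$, let $\mathcal C_n$ be the outputs kept by the object with horizon $H$.

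Its guarantees are proved in App. F.

**Theorem 3 (Linear-Refit guarantees).** *Linear-Refit has $O(s)$ cache entries, uses $O(ds)$ space, and has compression time $O(ds^2\log(s)\log(2n/s))$ for $n\ge s$ updates. For every $n$, $\|f\|_\kappa\le1$, and $L\ge1$, with probability at least $1-4de^{-L}$,*

$$\tfrac1n\|\mathcal X_n(f)-\mathcal C_n(f)\|_\infty\le C\max_{t\le n}\|y_t\|_\infty\,\frac{L+\log s}{s}.$$

### 3.2 Refit attention

To approximate attention, we maintain two caches with the kernel (2). The cache $\mathcal C^{\rm num}$ receives the items $(k_t,\alpha(k_t)v_t)$, and $\mathcal C^{\rm den}$ receives the scalar items $(k_t,\alpha(k_t))$. With $f_n=\kappa(q_n,\cdot)$, the output is

$$\hat o_n=\Pi\big(\mathcal C^{\rm num}_n(f_n)/\mathcal C^{\rm den}_n(f_n)\big),$$

where $\Pi$ is the projection of Def. 1 and a zero denominator gives $v_n$. This is a keyed cache of size $O(s)$, and each query costs $O(ds)$. Our main result is proved in App. G.

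**Theorem 4 (Quality of Refit attention).**

*(a) Use Refit$(s,\delta)$ with $s\ge C\log(1/\delta)$. With probability at least $1-\delta$, for all $n\ge1$,*

$$\|\hat o_n-o_n\|_2\le C\gamma_nV_{n,2}\,\frac{\sqrt{\log(n/\delta)}}{s}.\tag{3}$$

*For any single $n$ with $2\log(n/\delta)\le s^2$, the bound holds with probability at least $1-\delta$ with $\log(1/\delta)$ in place of $\log(n/\delta)$.*

*(b) Use Linear-Refit$(s)$. With probability at least $1-\delta$, for all $n\ge1$,*

$$\|\hat o_n-o_n\|_\infty\le C\gamma_nV_{n,\infty}\,\frac{\log(dn/\delta)}{s}.\tag{4}$$

The following converse is proved in App. H.

**Theorem 5 (Lower bound for keyed caches).** *Let $p\in\{2,\infty\}$, and suppose $\ell_*=\min(s,d,\log(n/s))\ge C$. For every keyed cache of size $s$, there is a stream of $n$ tokens with unit values on which, with probability at least $\frac12$, some $t\le n$ has*

$$\|\hat o_t-o_t\|_p\ge c\,\gamma_tV_{t,p}\,\frac{\sqrt{\ell_*}}{s}.$$

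For constant $\delta$, the bound (3) is therefore optimal up to a constant factor whenever $d\ge\log n$ and $\log n\le s\le n^{1-\Omega(1)}$.

We first compare these results with Thinformer Express. Since $V_{n,2}\le\sqrt d\,V_{n,\infty}$, the bound (3) implies (1) with two of its three logarithms deleted. It also controls the Euclidean norm of the error, which can be $\sqrt d$ times the maximum norm. The condition $s\ge C\log(1/\delta)$ excludes only cases in which the right side of (1) is $\Omega(V_{n,\infty})$. For $s=n^{\Omega(1)}$, $d\le n$, and constant $\delta$, the bound (4) improves (1) by a factor $\sqrt{d\log n}$. A better halving routine in Express, such as one based on Aden-Ali's walk [1], would address the last logarithm in (1) but leave the factor $\sqrt{d\log s}$ in its analysis.

Next, suppose all keys and queries have norm at most $R$, values have norm at most $1$, and $\rho=R^2/\sqrt d$. In a suitable parameter range, Liberty, Andoni, and Kleiner [18, Thms. 6 and 7] show that error $\varepsilon$ requires $\Omega(\sqrt d\,e^\rho/\varepsilon)$ unmodified pairs, even for one query at constant confidence. For general sketches, their lower bound is $\Omega(de^\rho/\varepsilon)$ bits. Cohen [8] nearly attains the first bound offline for centered keys, uniformly over queries.

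When the keys seen so far are centered, Jensen's inequality gives $\gamma_n\le e^\rho$. Thm. 4(a) then answers one query at constant confidence with $O(e^\rho/\varepsilon+\sqrt{\log n})$ entries, built in one pass. Rewriting values thus removes the factor $\sqrt d$ from the number of entries. WildCat [22] also rewrites values, in the unmasked setting.

Finally, BalanceKV [16] uses $\tilde O(d^{3/2}e^{2\rho}/\varepsilon)$ space. For polylogarithmic $d$, Chen et al. [6] obtain $\tilde O(e^{(1+o(1))\rho}/\varepsilon)$ space when $\rho=\Omega(\log n)$, and space sublinear in $1/\varepsilon$ when $\rho$ is small. Their $\tilde O$ absorbs the powers of $d$ and $\log n$ studied here. Their results and ours do not imply each other: $\gamma_n$ can reach $e^{2\rho}$ for uncentered keys, and the hard stream in Thm. 5 has large radius. Other recent bounds restrict key-query similarity [7] or average over a query distribution [13].

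## 4 Reflections and Conclusions

Rewriting the values of retained keys gives causal attention error $O(\gamma_nV_{n,2}\sqrt{\log n}/s)$ with $O(s)$ entries and $O(s^2\log^2n)$ compression overhead. In the range stated after Thm. 5, no keyed cache has a better guarantee of this form.

The results have several limitations. In the maximum norm, a factor $\sqrt{\log n}$ still separates (4) from Thm. 5. The lower bound does not cover arbitrary data structures. The upper bounds retain the prefactor $\gamma_n$ and assume that tokens do not depend on earlier approximate outputs. The constants in Refit are large, and we have neither run experiments nor analyzed finite precision.

## A Basic Inequalities

Expanding the square and using $\kappa(x,x)\le1$ gives, for $\eta\in(0,1]$,

$$\|f-\eta f(x)\phi_x\|_\kappa^2\le\|f\|_\kappa^2-\eta f(x)^2.\tag{5}$$

Below, $\mathbb E_{j-1}$ denotes conditional expectation given the past.

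**Lemma 1 (Vector martingales).** *Let $M=\sum_j\xi_j$ be a finite sum of martingale differences in a Euclidean space. Let $L,v,a>0$ be deterministic.*

*(i) If $\|\xi_j\|\le c_j$ for predictable $c_j$ with $\sum_jc_j^2\le v$, then $\mathbb P(\|M\|\ge2\sqrt{vL})\le2e^{-L}$.*

*(ii) If $\|\xi_j\|\le a$ and $\sum_j\mathbb E_{j-1}\|\xi_j\|^2\le v$, then $\mathbb P(\|M\|\ge2\sqrt{vL}+2aL)\le2e^{-L}$.*

*Proof.* For Hilbert-valued martingales with bounded differences and $\lambda,r>0$, Pinelis [21, Thm. 3.1] proves

$$\mathbb P(\|M\|\ge r)\le2e^{-\lambda r}\operatorname{ess\,sup}\prod_j\Big(1+\mathbb E_{j-1}\big[e^{\lambda\|\xi_j\|}-1-\lambda\|\xi_j\|\big]\Big).$$

In case (i), the inequality $e^u-u\le e^{u^2}$ bounds the product by $e^{\lambda^2v}$. Take $\lambda=\sqrt{L/v}$. In case (ii), the inequality $e^u-1-u\le u^2$ on $[0,1]$ gives the same bound for $\lambda\le1/a$. Take $\lambda=\min(\sqrt{L/v},1/a)$. ∎

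**Lemma 2 (Bounded adapted sums).** *Let $X_j\in[0,1]$ be a finite adapted sequence, and let $\bar X_j=\mathbb E_{j-1}X_j$. Each of the inequalities*

$$\sum X_j\le2\sum\bar X_j+L,\qquad \sum\bar X_j\le2\sum X_j+2L$$

*holds with probability at least $1-e^{-L}$.*

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum(X_j-2\bar X_j)$ and $\exp\sum(\bar X_j/2-X_j)$ are supermartingales. Apply Markov's inequality. ∎

## B Analysis of Feedback

Let $e_t=\tilde y_t-u_t$, which has conditional mean zero. If $p_t\in\{0,1\}$, then $e_t=0$. Otherwise $e_t$ equals $\tilde y_t$ or $(1-\tau/\|\tilde y_t\|)\tilde y_t$. These two vectors have norm at most $\tau$ and lie at distance $\tau$ from each other. Also, $\mathbb E_{t-1}\|u_t\|=\|\tilde y_t\|$, and every returned payload has norm at least $\tau$.

**Lemma 3 (Feedback error and mass).** *Let $0<\eta\le\frac12$.*

*(a) For $\|f\|_\kappa\le1$, the error of one call is*

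$$\sum_tf(x_t)(y_t-u_t)=\sum_ta_te_t,$$

*where the $a_t$ depend only on $f$, $\eta$, and the input points, and $\sum_ta_t^2\le1/\eta$.*

*(b) Consider a sequence of Feedback$(\tau,\eta)$ calls with at most $K$ input items in total. Each input list may depend on earlier randomness. With probability at least $1-2e^{-\eta K}$, the total output mass exceeds the total input mass by at most $4\sqrt\eta\,\tau K$.*

*Proof.* Define the linear map $\Delta_t(f)=\sum_{r\le t}f(x_r)(y_r-u_r)$. Then $g_t=\eta\Delta_{t-1}(\phi_{x_t})$ and $y_t-u_t=e_t-g_t$.

(a) These identities give

$$\Delta_t(f)=\Delta_{t-1}\big(f-\eta f(x_t)\phi_{x_t}\big)+f(x_t)e_t.$$

Set $f_k=f$ and $f_{t-1}=f_t-\eta f_t(x_t)\phi_{x_t}$. Unrolling the recursion gives the representation with $a_t=f_t(x_t)$. Summing (5) gives $\eta\sum_ta_t^2\le1$.

(b) In Hilbert–Schmidt norm,

$$\|\Delta_t\|_{\rm HS}^2\le\|\Delta_{t-1}\|_{\rm HS}^2+\tfrac2\eta\langle g_t,e_t-g_t\rangle+2\tau^2+2\|g_t\|^2.$$

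Each call starts from $\Delta_0=0$ and ends with a nonnegative squared norm. Summing over all steps of all calls and using $\eta\le\frac12$ gives

$$\sum\|g_t\|^2\le2\sum\langle g_t,e_t\rangle+2\eta\tau^2K.$$

Conditionally on the past, $\langle g_t,e_t\rangle$ is centered and lies in an interval of length $\tau\|g_t\|$. By Hoeffding's lemma,

$$\exp\Big(\tfrac2{\tau^2}\sum\langle g_t,e_t\rangle-\tfrac1{2\tau^2}\sum\|g_t\|^2\Big)$$

is a supermartingale. So, except with probability $e^{-\eta K}$,

$$\sum\langle g_t,e_t\rangle\le\tfrac14\sum\|g_t\|^2+\tfrac12\eta\tau^2K.$$

It follows that $\sum\|g_t\|^2\le6\eta\tau^2K$, and Cauchy–Schwarz gives $\sum\|g_t\|\le\sqrt{6\eta}\,\tau K$.

The variables $\|u_t\|-\|\tilde y_t\|$ are martingale differences with conditional range at most $\tau$. By Azuma–Hoeffding, their sum exceeds $\sqrt\eta\,\tau K$ with probability at most $e^{-2\eta K}$. The claim follows from $\|\tilde y_t\|\le\|y_t\|+\|g_t\|$ and $\sqrt6+1<4$. ∎

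## C Analysis of Multilevel

**Lemma 4 (Multilevel memory and runtime).** *When $a\ge1$ of their $m$ strata have begun, Multilevel and Dyadic use $O(d\sqrt{am})$ space and have spent $O(dam\log2m)$ time.*

*Proof.* Fix $j\ge1$. The function $\beta_j$ is constant on *runs* of $2^j$ consecutive strata, with the first and last runs possibly shorter. For a run with value $\beta$ and last stratum $a^*$, let

$$W=\{i:\max(\beta,1)\le i<a^*\},$$

so that $|W|<2^{j+1}$. If $\omega$ lies in a stratum $I_{a'}$ of the run, then $G_{j,i}(\omega)=0$ for $i\notin W$, and for $i\in W$,

$$G_{j,i}(\omega)+\sum_{l\in W,\ l>i}\kappa(z_i,z_l)\,G_{j,l}(\omega)=\mathbf 1[i<a']\,\kappa(z_i,x(\omega))\,y(\omega).$$

The matrix of this triangular system does not depend on $\omega$. The right side uses only landmarks that have already arrived. We therefore accumulate $\mu_{j-1}-\mu_j$ of the right side during the run. At its end, we back-substitute once, computing kernel entries as needed, and add the solution to the $u_i$.

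Each stratum contains $3m/2^j$ samples from $\Omega_{j-1}$ and $\Omega_j$, and each costs $O(d2^j)$ at level $j$. Accumulation thus takes $O(dam)$ time per level. At most $a/2^j+1$ runs have ended, and each solve costs $O(d\min(a,2^j)^2)$. The solves therefore take $O(da2^j)$ time at level $j$. Summing over $j$ gives the time bound.

The landmarks and outputs occupy $O(da)$ space. Level $j$ needs $O(d\min(a,2^j))=O(d\sqrt{a2^j})$ more. Summing over $j$ gives the space bound. For Dyadic, sum both bounds over the block sizes $1,2,\dots,m$, and note that the kept outputs contain at most $2a$ items. ∎

In Algs. 3 and 4, sample positions are drawn lazily and scheduled in one heap of size $\operatorname{polylog}(s)$. A Dyadic$(m,h)$ object has $O(m)$ samples per stratum, so its time including scheduling is $O(dam\log s)$.

**Lemma 5 (Multilevel error and mass).** *Run Multilevel independently on $B$ disjoint blocks with a common stratum length $h$. Let $\mathcal B$ be the union of the blocks and $\mathcal S$ the union of the outputs.*

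*(a) Suppose $\|y\|\le Y$ on $\mathcal B$ and $\|f\|_\kappa\le1$. With probability at least $1-4e^{-L}$,*

$$\Big\|\mathcal S(f)-\int_{\mathcal B}f(x(\omega))\,y(\omega)\,d\omega\Big\|\le hY\big(12\sqrt{BL}+18L\big).$$

*(b) Suppose each block has $m$ strata and $\|y\|\le Y^{(r)}$ on block $r$, whose output is $\mathcal S_r$. With probability at least $1-e^{-B}$, and with the convention $0/0=0$,*

$$\sum_r\operatorname{mass}(\mathcal S_r)/Y^{(r)}\le14Bmh.$$

*Proof.* **Representation of one output.** Let $T_if=f-f(z_i)\phi_{z_i}$ for $i\in[m]$, and let $T_i$ be the identity for $i\le0$. Each $T_i$ is self-adjoint and, by (5), a contraction. Write $f_{\beta,a}=T_{a-1}\cdots T_\beta f$, with $f_{a,a}=f$. Summing (5) gives

$$\sum_{a=\max(\beta,1)}^mf_{\beta,a}(z_a)^2\le1\qquad\text{for every }\beta\le m.\tag{6}$$

For $\omega\in I_a$, downward induction on $\beta$ shows that

$$T_\beta\cdots T_{a-1}\phi_{x(\omega)}=\phi_{x(\omega)}-\sum_{\max(\beta,1)\le i<a}\pi_i(\omega)\phi_{z_i}\tag{7}$$

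and that $\pi_i(\omega)=(T_{i+1}\cdots T_{a-1}\phi_{x(\omega)})(z_i)$. Summing (5) again gives

$$\sum_{i<a}\pi_i(\omega)^2\le1.\tag{8}$$

For $\omega\in I_a$, define the residuals $r_j(\omega)=f_{\beta_j(a),a}(x(\omega))$ for $0\le j\le J$, and set $r_{J+1}=0$. Then $|r_j|\le1$. Since $\beta_0(a)=a$, we have $r_0(\omega)=f(x(\omega))$. Taking the inner product of (7) with $f$ gives $\sum_if(z_i)G_{j,i}=(r_0-r_j)y$. The block's output, evaluated at $f$, is therefore

$$\mu_J[r_0y]+\sum_{j=1}^J(\mu_{j-1}-\mu_j)[(r_0-r_j)y]=\sum_{j=0}^J\mu_j[(r_j-r_{j+1})y].\tag{9}$$

**Size of the residuals.** In each block, define

$$X_a=\sum_{j=0}^J\frac{2^j}{2m}\,r_j(\omega_a)^2\in[0,1],\qquad Z_j=\frac{2^j}{2m}\sum_{a=1}^mr_j(\omega_a)^2,$$

so that $\sum_aX_a=\sum_jZ_j$. The function $\beta_j$ takes at most $m/2^j+1\le2m/2^j$ values on $[m]$. Hence (6) gives $Z_j\le1$.

Condition on the positions $\omega_a$ in all blocks. The $Z_j$ are then independent, because each depends only on its own shift. For fixed $a$, the lag $a-\beta_j(a)$ is uniform on $\{2^j-1,\dots,2^{j+1}-2\}$. These sets partition $\{0,\dots,2m-2\}$, so

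$$\mathbb E\Big[\sum_jZ_j\,\Big|\,(\omega_a)_a\Big]=\frac1{2m}\sum_{a=1}^m\sum_{l=0}^{2m-2}f_{a-l,a}(z_a)^2\le\frac32 .$$

For the inequality, group the terms by $\beta=a-l$, which takes fewer than $3m$ values, and apply (6). By Lemma 2, the sum over all blocks satisfies $\sum X_a\le3B+L$ except with probability $e^{-L}$.

Now condition instead on the shifts, and reveal the $\omega_a$ in time order. On $I_a$, the functions $r_j$ depend only on the shifts and earlier landmarks. The conditional mean of $X_a$ is thus

$$\bar X_a=\frac1h\int_{I_a}\sum_j\frac{2^j}{2m}\,r_j^2 .$$

Lemma 2 and a union bound show that, except with probability $2e^{-L}$, the sum over all blocks satisfies

$$\sum\bar X_a\le6B+4L.\tag{10}$$

**Proof of (a).** Condition on all $\omega_a$ and all shifts. The expression (9) is a sum of independent terms, one for each cell at each level. Its mean telescopes to $\int r_0y$. Each centered term has norm at most $4hY$. Since $w_{j+1}=2w_j$, the variances in one block sum to at most

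$$Y^2\sum_jw_j\int(r_j-r_{j+1})^2\le3Y^2\sum_jw_j\int r_j^2=6h^2Y^2\sum_a\bar X_a .$$

When (10) holds, Lemma 1(ii) bounds the total error, except with probability $2e^{-L}$, by

$$2hY\sqrt{6(6B+4L)L}+8hYL\le hY\big(12\sqrt{BL}+18L\big).$$

**Proof of (b).** Fix a block with $Y=Y^{(r)}>0$. The items from $\Omega_J$ have mass at most $mhY$. Stack the vectors $u_i$ and $G_{j,i}$ as the rows of matrices $U$ and $G_j$. We have $G_0=0$, and we set $G_{J+1}=0$. Then

$$U=\sum_{j=0}^J\mu_j[G_{j+1}-G_j].$$

Given the landmarks and shifts, $U$ has mean zero and is a sum of independent terms. By (8), $\|G_{j+1}-G_j\|_F\le Y$. So each of the $mh/w_j$ centered terms at level $j$ has norm at most $2w_jY$. The squares of these bounds sum to at most $8mh^2Y^2$.

Let $M=\sum_i\|u_i\|/(mhY)$, so that $M\le\|U\|_F/(\sqrt m\,hY)$. Lemma 1(i) gives $\mathbb P(M\ge t)\le2e^{-t^2/32}$. Therefore

$$\mathbb Ee^M\le1+2\int_0^\infty e^{t-t^2/32}\,dt\le1+2e^8\sqrt{32\pi}\le e^{12}.$$

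By independence and Markov's inequality, the sum of these variables over the $B$ blocks exceeds $13B$ with probability at most $e^{-B}$. ∎

## D Proof of Thm. 1: Refit memory and runtime

**Proof of space claim.** The list $E$ holds at most $s$ items, and buffer $0$ holds at most $K_0=2s$. The other buffers hold at most

$$\sum_i\mathrm{cap}_i\le s\sum_{i\ge1}i^62^{-i}=9366\,s$$

items. In particular, the call in step 4 has at most $10^4s$ inputs. Feedback needs space linear in its input, and at most one output list per level is awaiting insertion. By Lemma 4, Dyadic uses $O(dm)$ space and keeps at most $2m$ items. Since $m\le s$, the claim follows.

**Proof of runtime claim.** In one epoch, the Dyadic objects take $O(b^2dm^2\log s)=O(ds^2\log s)$ time. Buffer $i$ is emptied at most $K_i/\mathrm{cap}_i$ times, at cost $O(d\,\mathrm{cap}_i^2)$ each. This totals $O(ds^2i^6)$ for level $i$ and $O(ds^2D^7)$ for all levels, where $D=O(\log\log(n/\delta))$. Step 4 costs $O(ds^2)$. There are $\lceil\log_2(n/s)\rceil$ epochs. ∎

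## E Proof of Thm. 2: Quality of Refit

Let $\mathcal E$ be the event that Refit does not halt in any epoch with $2\log(N/\delta)\le s^2$. There are at most $s^2$ such epochs, and each has $2\le b\le s$.

**Probability of $\mathcal E$.** We maintain the invariant

$$\operatorname{mass}(E)\le30NY_N\quad\text{at the start of epoch }(N,2N].$$

It holds for $N=s$. Assume it for a given epoch, and follow the run until that epoch ends or the algorithm halts. The *normalized mass* of an item is its payload norm divided by the value of $Y$ when the item was created.

By Lemma 5(b), the $b^2$ block outputs have total normalized mass at most $14N$, except with probability $e^{-b^2}\le(\delta/N)^2$.

Dividing payloads by the current $Y$ turns each call from buffer $i$ into a call of Feedback$(\tau_i,\eta_i)$. Since $Y$ never decreases, the rescaled input mass is at most the normalized input mass. These calls have at most $K_i$ inputs in total. By Lemma 3(b), except with probability $2e^{-\eta_iK_i}$, together they increase normalized mass by at most

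$$4\sqrt{\eta_i}\,\tau_iK_i=7N/i^2 .$$

Suppose all of these bounds hold. By downward induction on $i$, the outputs of the calls from buffer $i$ have normalized mass at most

$$14N+\sum_{l\ge i}7N/l^2\le28N.$$

Each output has normalized mass at least $\tau_i$, so there are at most $28N/\tau_i=K_{i-1}$ of them. Buffer $D$ receives at most $2mb^2=K_D$ items. Hence no buffer exceeds its budget. The items remaining in all buffers at the end also have normalized mass at most $14N+\sum_l7N/l^2\le28N$.

The input to step 4 thus has mass at most $58NY_{2N}$ and at most $10^4s$ items. Fix $\eta_0$ by the equation $4\sqrt{\eta_0}\cdot60\cdot10^4=2$. By Lemma 3(b), except with probability $2e^{-cs}$, the new $E$ has mass at most $60NY_{2N}$. It then has at most $60N/\tau_0=s$ items, and the invariant holds for the next epoch.

Since $\eta_iK_i\ge c\,i\,s$, the Feedback failure probabilities in one epoch sum to at most $Ce^{-cs}$. Therefore

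$$\mathbb P(\mathcal E^c)\le\sum_{N=s,2s,\dots}(\delta/N)^2+Cs^2e^{-cs}\le\delta/4,$$

provided $s$ is at least a large enough constant multiple of $\log(1/\delta)$.

**Error decomposition.** The cache is exact for $n\le s$, so let $n\in(N,2N]$. On $\mathcal E$, the error $\mathcal X_n(f)-\mathcal C_n(f)$ is the sum of three terms:

- the integral over the unfinished stratum;
- the Multilevel errors on the completed blocks and on the currently kept sub-blocks;
- the errors of all Feedback calls made so far.

The first term has norm at most $hY_n\le NY_n/s$.

**Multilevel errors.** Consider the epoch starting at $N'=2^{-u}N$, where $u\ge0$, with parameters $b',m',h'$. It contributes a deterministic collection of at most $b'^2+\log_2m'\le2b'^2$ disjoint blocks. Let $L_u=L+u+3$. Since $n\le2^{u+1}N'$,

$$L\le4\log(n/\delta)\le2b'^2+3(u+1).$$

Using $b'^2\ge4$ and $L\ge1$, we obtain

$$L_u\le4(u+1)b'^2\qquad\text{and}\qquad L_u\le4(u+1)L.$$

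Apply Lemma 5(a) with $L_u$ in place of $L$. Except with probability $4e^{-L_u}$, the error from this epoch is at most

$$Ch'b'Y_n(u+1)\sqrt L=C(u+1)2^{-u}\,NY_n\sqrt L/s .$$

Summing over $u$ bounds the Multilevel errors by $CNY_n\sqrt L/s$, with total failure probability below $e^{-L}/2$.

**Feedback errors.** Condition on all Multilevel randomness, and reveal the Feedback coins in execution order until time $n$ or until the algorithm halts. The coefficients in Lemma 3(a) are determined when their call begins. The total Feedback error is therefore a martingale whose increments have predictable norm bounds.

In the epoch starting at $N'$, the squares of these bounds sum, on every run, to at most

$$Y_n^2\left(\frac{\tau_0^2}{\eta_0}+\sum_{i=1}^D\frac{K_i}{\mathrm{cap}_i}\cdot\frac{\tau_i^2}{\eta_i}\right)\le\frac{CN'^2Y_n^2}{s^2}\Big(1+\sum_{i\ge1}\frac1{i^2}\Big).$$

The sum over epochs is at most $CN^2Y_n^2/s^2$. By Lemma 1(i) with $L+2$ in place of $L$, the Feedback error is at most $CNY_n\sqrt L/s$ except with probability $e^{-L}/2$.

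Adding the three terms and using $N<n$ completes the proof. ∎

## F Proof of Thm. 3: Linear-Refit guarantees

By time $n$, the object with horizon $H$ has begun at most $\min(s,ns/H)$ strata. Only horizons $H\ge n$ are still stored. By Lemma 4, they use space

$$O\Big(ds\sum_{H\ge n}\sqrt{n/H}\Big)=O(ds).$$

The cache $\mathcal C_n$ has at most $2s$ items. The total number of strata begun is at most $\sum_H\min(s,ns/H)=O(s\log(2n/s))$, and each costs $O(ds\log s)$ amortized time. This proves the resource claims.

For $n\in(H/2,H]$, we have $h\le2n/s$. At most $\log_2s$ disjoint blocks cover $(0,n]$, apart from $(0,h]$ and one unfinished stratum. By linearity, each coordinate of a Multilevel output is the output of Multilevel on that coordinate of the payloads. By Lemma 5(a), except with probability $4e^{-L}$, the error in one coordinate is at most

$$h\max_{t\le n}\|y_t\|_\infty\big(2+12\sqrt{L\log_2s}+18L\big).$$

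A union bound over the $d$ coordinates proves the claim. ∎

## G Proof of Thm. 4: Quality of Refit attention

Let

$$P=\sum_{t\le n}f_n(k_t)\alpha(k_t)v_t,\qquad Q=\sum_{t\le n}f_n(k_t)\alpha(k_t),$$

and let $\hat P,\hat Q$ be their cached estimates. We have $\|f_n\|_\kappa=1$. By (2), $o_n=P/Q$ and $n\max_{t\le n}\alpha(k_t)=\gamma_nQ$. Thms. 2 and 3 therefore give bounds of the form

$$\|\hat P-P\|_p\le\epsilon\gamma_nQV_{n,p},\qquad|\hat Q-Q|\le\epsilon\gamma_nQ.\tag{11}$$

We claim that (11) implies $\|\hat o_n-o_n\|_p\le4\epsilon\gamma_nV_{n,p}$. Both $o_n$ and $\hat o_n$ lie in the $\ell_p$ ball of radius $V_{n,p}$, which proves the claim when $\epsilon\gamma_n>\frac12$. Otherwise $\hat Q\ge Q/2$, and

$$\Big\|\frac{\hat P}{\hat Q}-o_n\Big\|_p\le\frac{\|\hat P-P\|_p+\|o_n\|_p\,|\hat Q-Q|}{\hat Q}\le4\epsilon\gamma_nV_{n,p}.$$

The projection does not increase the $\ell_p$ distance to $o_n$. (For $p=\infty$, it is coordinatewise clipping.) This proves the claim. Both caches are exact for $n\le s$, so we consider only $n>s$.

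**(a)** If $2\log(n/\delta)>s^2$, then (3) follows from $\gamma_n\ge1$ and $\|\hat o_n-o_n\|\le2V_{n,2}$. For the remaining $n$, apply Thm. 2 to both caches with $L=4\log(n/\delta)$. This gives (11) with $\epsilon=C\sqrt L/s$ for all such $n$, except with probability at most

$$\delta/2+2\sum_{n>s}(\delta/n)^4\le\delta.$$

For a single $n$, take $L=\log(4/\delta)$ instead.

**(b)** Apply Thm. 3 to both caches with $L=\log(16dn^2/\delta)$. Since $s<n$, this gives (11) with $\epsilon=C\log(dn/\delta)/s$. The total failure probability is at most $\sum_n\delta/(2n^2)\le\delta$. ∎

## H Proof of Thm. 5: Lower bound for keyed caches

The hard instance uses well-separated groups of coordinate keys and sign-vector queries. Related configurations appear in lower bounds for coresets and signings [20; 8, Prop. 1.5]. We add a counting argument that handles arbitrary values and signed weights.

**The instance.** Choose a multiple $\ell$ of $4$ with $\ell_*/4\le\ell\le\ell_*/2$. Let $A\ge16$ be an absolute constant to be fixed below. Since $2\ell\le s$, there is an even integer $G$ with

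$$As\le G\ell\le(A+1)s.$$

Let $c_1,\dots,c_G$ be equally spaced on a circle of radius $R$ about the origin in $\mathbb R^2$. We use $\ell+2\le d$ coordinates and write $\mathbf e_i$ for the standard basis vectors. For $\xi\in\{\pm1\}^{G\times\ell}$, take the $2G\ell$ key-value pairs

$$k=d^{1/4}(c_g,\pm\mathbf e_i),\qquad v=\pm\xi_{g,i}\mathbf e_1\qquad(g\in[G],\ i\in[\ell]),$$

with matching signs. The queries are

$$q_{g,\sigma}=d^{1/4}(c_g,\sigma/\sqrt\ell),\qquad\sigma\in\{\pm1\}^\ell.$$

With $\theta=\tanh(\ell^{-1/2})$, the query $q_{g,\sigma}$ gives the key indexed by $(g',\pm,i)$ the weight

$$e^{\langle c_g,c_{g'}\rangle}\cosh(\ell^{-1/2})\,(1\pm\theta\sigma_i).\tag{12}$$

Write $x_g(\sigma)=\langle\xi_g,\sigma\rangle/\ell$. As $R\to\infty$, group $g$ dominates, and exact attention over all the pairs tends to $\theta x_g(\sigma)\mathbf e_1$. Fix $R$ so that exact attention is within $\theta/100$ of this limit for all $\xi,g,\sigma$. Keeping only group $g$ in the denominator of the prefactor gives

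$$\gamma\le\frac{e^{R^2+1}}{e^{R^2}/G}=eG.\tag{13}$$

We say that a cache state $(S,u,w)$ *serves* group $g$ if its error is at most $\theta/100$ at $q_{g,\sigma}$ for every $\sigma$.

**A served group reveals many signs.** If $g$ is served, all of its outputs have $\ell_p$ norm below $1$. So the denominator is never zero and $\Pi$ has no effect. Let $P(\sigma)$ be the first coordinate of the cache's numerator and $Q(\sigma)$ its denominator. By (12), both are affine in $\sigma$, and

$$|P(\sigma)/Q(\sigma)-\theta x_g(\sigma)|\le\theta/50\qquad\text{for all }\sigma.\tag{14}$$

Write $Q(\sigma)=b_0+\sum_{i\in[\ell]}b_i\sigma_i$. Let $\sigma^0$ maximize $|Q|$, and let $\zeta$ be the sign of $Q(\sigma^0)$. Then $|Q(\sigma^0)|\ge\sum_{i\in[\ell]}|b_i|$. Split $[\ell]$ into four fixed quarters. One quarter $U$ satisfies $\sum_{i\in U}|b_i|\le|Q(\sigma^0)|/4$. On the subcube of points that agree with $\sigma^0$ outside $U$, we therefore have

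$$\zeta Q\ge|Q(\sigma^0)|/2>0.$$

Let $\sigma^1$ be the point of this subcube that equals $\xi_g$ on $U$. Set $\lambda=x_g(\sigma^1)-1/50$ and consider the affine function

$$\Psi=\zeta(P-\theta\lambda Q).$$

By (14), $\Psi(\sigma^1)\ge0$. For $i\in U$, let $\sigma^2_i$ be the sign of the coefficient of $\sigma_i$ in $\Psi$, with $\operatorname{sign}0=1$. Outside $U$, let $\sigma^2$ agree with $\sigma^0$. The point $\sigma^2$ maximizes $\Psi$ on the subcube, so $\Psi(\sigma^2)\ge0$.

Applying (14) again gives $x_g(\sigma^2)\ge x_g(\sigma^1)-1/25$. Each disagreement with $\xi_g$ lowers $x_g$ by $2/\ell$. Thus $\sigma^2$ disagrees with $\xi_g$ on at most $\ell/50\le|U|/4$ coordinates of $U$.

**Counting.** Suppose a state serves at least $G/2$ groups, and select exactly $G/2$ of them. The previous step produces a pattern of $M=G\ell/8$ signs that agrees with $\xi$ in at least $3M/4$ of its positions. We count the possible patterns without reference to $\xi$.

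- There are at most $(2e(A+1))^s$ choices of $S$.
- Each group is either unselected or has one of $8(\ell+1)$ labels $(U,\zeta,\lambda)$. This gives at most $(8\ell+9)^G$ choices.
- Given these choices, the pattern consists of the signs of $M$ fixed linear forms in the at most $2s$ variables $(u_{k,1},w_k)_{k\in S}$. Homogeneous halfspaces in $\mathbb R^{2s}$ have VC dimension $2s$, and $M\ge2s$. By the Sauer–Shelah lemma, there are at most $(eM/(2s))^{2s}\le(A+1)^{2s}$ such patterns.

By Hoeffding's inequality, a uniformly random $\xi$ agrees with a given pattern in at least $3M/4$ positions with probability at most $e^{-M/8}=e^{-G\ell/64}$. The probability that some state serves $G/2$ groups is therefore at most

$$\big(2e(A+1)^3\big)^s\,(8\ell+9)^G\,e^{-G\ell/64}.$$

Fix $A$ with $2e(A+1)^3<e^{A/128}$. Take the constant $C$ in the theorem large enough that $8\ell+9\le e^{\ell/128}$. Since $As\le G\ell$, the displayed probability is below $1$. So there is a $\xi$ for which every state of size at most $s$ serves fewer than $G/2$ groups.

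**The stream.** Cycle through the $2G\ell$ pairs for this $\xi$, and draw the queries independently and uniformly from the $q_{g,\sigma}$. At each time $t$ divisible by $2G\ell$, the output $o_t$ and the prefactor $\gamma_t$ equal those of the instance above. The cache state is independent of $q_t$. Conditionally on the past and on this state, the error thus exceeds $\theta/100$ with probability at least $2^{-\ell-1}$.

Since $\log(n/s)\ge2\ell$, the number of such times is

$$\Big\lfloor\frac n{2G\ell}\Big\rfloor\ge\frac{e^{2\ell}}{2(A+1)}-1\ge2^{\ell+1}$$

when $C$ is large enough. With probability at least $1-1/e$, the error therefore exceeds $\theta/100$ at one of these times. By averaging, the same holds for some fixed sequence of queries. Finally, (13) and $G\ell\le(A+1)s$ give

$$\frac\theta{100}\ge\frac1{200\sqrt\ell}\ge\frac{\gamma_t\sqrt\ell}{200e\,G\ell}\ge c\,\gamma_t\frac{\sqrt{\ell_*}}{s}.$$

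Since $V_{t,p}=1$, the theorem follows. ∎
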